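# Greedy Nyström landmarks and the projector kernel: sharp worst-case bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic adaptive selection (DAS), due to Fanuel, Schreurs and Suykens, chooses Nyström landmarks by minimizing conditioned Christoffel functions. We determine its worst-case accuracy when its regularization is tuned optimally. With $m$ landmarks among $n$ points, the largest possible ratio of its spectral error to the best rank-$k$ error is
$$\exp\Big(2\sqrt{\tfrac mb\log\tfrac nm}+O\big(\sqrt{\tfrac mb}+\log n\big)\Big),\qquad b=m-k+1 .$$
For $k=m$ and polynomial $n$, this is subexponential, whereas pivoted Cholesky can lose a factor of order $4^m$. The lower bound holds for every monotone spectral filter that vanishes at zero, even if the filter changes at each step. For DAS, it also holds on Gaussian kernel matrices when $n\log n\le m^2$. Finally, we show that under exponential spectral decay the logarithm of the loss obeys a cube-root law.

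## 1 Introduction

The Nyström method replaces an $n\times n$ kernel matrix $K$ by a low rank matrix built from $m$ of its columns (Williams and Seeger, 2001). Its accuracy depends on the choice of these columns, called landmarks. Fanuel, Schreurs and Suykens (2019) proposed to choose them one at a time, as minimizers of conditioned Christoffel functions. Their algorithm, DAS, amounts to greedy diagonal pivoting on the projector kernel matrix $K(K+n\gamma\mathbb I)^{-1}$.

In their experiments, $\gamma$ is tuned for each $m$, and DAS does well when the eigenvalues $\lambda_j$ of $K$ decay quickly. Their guarantee is much weaker than this suggests. For $\lambda_j=e^{-\beta j}$, their Proposition 5 and Lemma 1 give the rate $e^{-\beta m/4}$, up to polynomial factors, and show no benefit from tuning. We ask how far this guarantee can be improved, and whether a different function of $K$ would make a better projector kernel.

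**Pivoting on the kernel matrix.** The analogous rule for $K$ itself is pivoted Cholesky. On Kahan's matrices, its error exceeds $\lambda_{m+1}$ by a factor of order $4^m$ (Kahan, 1966; Higham, 1990; Harbrecht et al., 2012). Convergence rates follow from the theory of reduced bases (Binev et al., 2011; DeVore et al., 2013), on which the original analysis of DAS rests. Recently, Gilles (2026) bounded the pivots by the geometric mean of the leading eigenvalues, which gives $e^{-\beta m/2}$ in the example above.

**Pivoting on a projector.** Pivoting on an exact spectral projector goes back to Golub et al. (1976) and underlies the Q-DEIM method (Drmač and Gugercin, 2016). Amsel et al. (2026, Problem 4.3) asked whether it always selects a submatrix with polynomially bounded inverse. Chen et al. (2026) showed that it does not. Their example is a Kahan-type chain with slowly decreasing pivots, completed to an orthonormal system by many short vectors.

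That example is the closest precursor of our lower bound, which uses the same two ingredients. Their theorem establishes superpolynomial growth for one projector, without oversampling. We obtain the sharp exponent with a matching upper bound, for any oversampling, and on one matrix for all filters simultaneously.

Other selection rules do achieve polynomial factors. These include strong rank-revealing factorizations (Gu and Eisenstat, 1996; Damle, 2026) and fixed-size determinantal sampling (Deshpande et al., 2006).

**Roadmap.**

1. Section 2 recalls DAS and an identity that converts its error on the projector kernel into its error on $K$ without loss.
2. Section 3 gives the upper bound. It uses the fact that the relevant pivots of the projector kernel lie between $1/(2n)$ and $1$, however ill-conditioned $K$ is.
3. Section 4 constructs the matching examples and states the main result, Theorem 3.
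4. Section 5 treats fast spectral decay. For $\lambda_j\le e^{-\beta j}$ and, say, $n=m^2$, the worst-case error of tuned DAS is $\exp(-\beta m+\Theta((m\log m)^{1/3}))$.

All proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and use calligraphic letters for other sets of indices. The eigenvalues of a symmetric matrix $A$ are $\lambda_1(A)\ge\lambda_2(A)\ge\dots$, and $\lambda_j=\lambda_j(K)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $e_j$ is a canonical basis vector. Throughout,
$$1\le k\le m<n,\qquad b=m-k+1,\qquad \tau=n\gamma .$$
Implied constants are absolute unless stated otherwise. Arithmetic is exact, and our bounds hold however ties are broken.

## 2 Kernel matrix approximation and the projector kernel

### 2.1 Nyström residual

**Definition 1 (Residual).** For $A\succeq0$ and $\mathcal C\subseteq[n]$, let $R_{\mathcal C}(A)=A-A_{\mathcal C}A_{\mathcal C\mathcal C}^{+}A_{\mathcal C}^\top$.

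If $A$ is the Gram matrix of vectors $\phi_i$, then $R_{\mathcal C}(A)$ is the Gram matrix of their projections onto $\{\phi_j:j\in\mathcal C\}^\perp$. Equivalently,
$$x^\top R_{\mathcal C}(A)x=\min\{(x-y)^\top A(x-y):\ y\text{ supported on }\mathcal C\}.\tag{1}$$
Hence the residual increases with $A$, decreases with $\mathcal C$, and commutes with positive diagonal scalings. Also, $R_{\mathcal C\cup\mathcal C'}(A)=R_{\mathcal C'}(R_{\mathcal C}(A))$.

*Greedy pivoting* on $A$ starts from $\mathcal C=\emptyset$ and repeatedly adds the index of a largest diagonal entry of $R_{\mathcal C}(A)$. These entries $\rho_1\ge\rho_2\ge\dots$ are the *pivots*.

### 2.2 Conditioned Christoffel functions

**Definition 2 (DAS).** Let $P_\tau(K)=K(K+\tau\mathbb I)^{-1}$. DAS with parameter $\tau>0$ is greedy pivoting on $P_\tau(K)$. Its first $m$ landmarks form the set $\mathcal C_m(\tau)$.

Since $\tau P_\tau(K)\to K$ as $\tau\to\infty$, we let $\tau=\infty$ stand for pivoted Cholesky. The next identity is a form of the rule for conditioning an L-ensemble (Kulesza and Taskar, 2012).

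**Lemma 1.** For $K\succeq0$ and $\tau>0$, we have $R_{\mathcal C}(P_\tau(K))=P_\tau(R_{\mathcal C}(K))$.

We use three consequences.

- After selecting $\mathcal C$, DAS continues as DAS on $R_{\mathcal C}(K)$.
- If $K$ is the Gram matrix of the $\phi_i$, the *score* $[R_{\mathcal C}(P_\tau(K))]_{ii}$ equals $\|\phi_i\|_*^2$, for the Hilbertian seminorm
$$\|v\|_*=\max\Big\{\langle w,v\rangle:\ w\perp\phi_j\ (j\in\mathcal C),\ \ \sum_{j}\langle w,\phi_j\rangle^2+\tau\|w\|^2\le1\Big\}.\tag{2}$$
Up to a factor $n$, the score is the reciprocal of the conditioned Christoffel function (Fanuel et al., 2019, Proposition 2).
- The pivots of $P_\tau(K)$ certify the error on $K$:
$$\rho_{m+1}\le\frac1{2n}\quad\Longrightarrow\quad\|R_{\mathcal C_m(\tau)}(K)\|\le\tau .\tag{3}$$
Indeed, the hypothesis bounds the trace, and so the norm, of $P_\tau(R_{\mathcal C_m(\tau)}(K))$ by $1/2$.

## 3 Guarantees for deterministic adaptive selection

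Determinant arguments in the style of Wilkinson (1961) compare the last pivot with all of the first $m+1$ eigenvalues. The following inequality uses only the last $b$ of them. The price depends on how much the pivots decrease.

**Lemma 2 (Pivot inequality).** Let greedy pivoting on $A\succeq0$ have pivots $\rho_1\ge\dots\ge\rho_{m+1}>0$, and put $\Delta_l=\log(\rho_l/\rho_{l+1})$. For all $0<s_1\le\dots\le s_m$,
$$\rho_{m+1}\le\frac{e(m+1)}b\Big(\prod_{j=k+1}^{m+1}\lambda_j(A)\Big)^{1/b}\exp\Big(\sum_{l=1}^m\Big(s_l+\frac{\Delta_l}{b\,s_l}\Big)\Big).$$

For the projector kernel, either (3) applies or $\sum_l\Delta_l\le\log 2n$. In the rest of this section, $K\succeq0$ has rank greater than $m$, and
$$\bar\lambda=(\lambda_{k+1}\cdots\lambda_{m+1})^{1/b}\le\lambda_{k+1}.$$

**Proposition 1 (Choice of the regularization).** If
$$\tau\ge\frac{2en(m+1)}b\exp\Big(2\sqrt{\tfrac mb\log 2n}\Big)\,\bar\lambda,$$
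then $\|R_{\mathcal C_m(\tau)}(K)\|\le\tau$.

This holds for every $\tau$ above the threshold, so a search over a geometric grid loses only a constant factor. Nonconstant weights $s_l$ replace $\log 2n$ by $\log(n/m)$.

**Theorem 1 (Upper bound).** There is a $\tau>0$, depending only on $m$, $k$ and the spectrum of $K$, such that
$$\|R_{\mathcal C_m(\tau)}(K)\|\le\tau\le\bar\lambda\,\exp\Big(2\sqrt{\tfrac mb\log\tfrac nm}+O\big(\sqrt{\tfrac mb}+\log n\big)\Big).$$

**Remark 1 (Comparison with pivoted Cholesky).** Kahan's example of order $\ell+1$ leaves, after $\ell$ Cholesky steps, an error at least $4^\ell/3$ times its smallest eigenvalue. Take $b$ copies with $\ell=\lfloor k/b\rfloor$, add $k-b\ell$ large diagonal entries, and pad with small ones. After $m$ steps, one copy is unfinished. Thus pivoted Cholesky can lose a factor $4^{\lfloor k/b\rfloor}/3$ against $\lambda_{k+1}$, for every $n>m$. Up to logarithms, the projector kernel takes the square root of this exponent.

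## 4 Lower bounds and spectral filters

The projector kernel applies the Tikhonov filter $t\mapsto t/(t+\tau)$ to the spectrum of $K$. One could instead use a sharper filter, or decrease $\tau$ during the run. The following class contains these variants.

**Definition 3 (Filtered greedy rule).** At each step, the rule chooses a nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $R_{\mathcal C}(f(K))\neq0$. It then adds the index of a largest diagonal entry of $R_{\mathcal C}(f(K))$. The choice of $f$ may depend on $K$ and on the previous steps.

A filter changes neither the eigenvectors nor the order of the eigenvalues. We therefore construct eigenvectors for which this order alone determines the landmarks. Fix $G\ge1$, and put
$$\Gamma(\ell)=2\sqrt{\ell G}-2\sqrt\ell-G .$$

**Lemma 3 (Damped chain).** For each $\ell\ge1$, there is a matrix $V$ with $\ell+1$ orthonormal columns and at most $16\ell Ge^G$ rows that has the following property. If $\mu_1\ge\dots\ge\mu_\ell\ge\mu_0\ge0$ and $A=V\operatorname{Diag}(\mu_0,\dots,\mu_\ell)V^\top$, then:

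1. for $0\le j<\ell$, either $R_{[j]}(A)=0$, or its unique largest diagonal entry has index $j+1$;
2. $\|R_{[\ell]}(A)\|\ge\frac12\min\{\mu_\ell,\ \mu_0e^{\Gamma(\ell)}\}$.

So the first $\ell$ landmarks are forced, and they amplify the smallest eigenvalue. Removing the resulting error takes one more landmark. With $b$ chains and only $b-1$ spare landmarks, one of these errors remains.

**Theorem 2 (Lower bound for all filters).** Let $\lambda_1\ge\dots\ge\lambda_{m+1}>0$ be given, and let $\ell_1,\dots,\ell_b\ge0$ be integers with sum at most $k$. Put
$$E=\tfrac12\min\Big\{\lambda_k,\ \min_{i\in[b]}\lambda_{k+i}\,e^{\Gamma(\ell_i)}\Big\}.$$
If $n\ge16(m+1)Ge^G$, there is an $n\times n$ matrix $K\succeq0$, with nonzero eigenvalues $\lambda_1,\dots,\lambda_{m+1}$, on which every filtered greedy rule has $\|R_{\mathcal C}(K)\|\ge E$ throughout its first $m$ steps.

This matrix is singular, and DAS detects any perturbation of it once $\tau$ is small enough. A further construction deals with small $\tau$.

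**Proposition 2 (Positive definite examples).** In the setting of Theorem 2, let $n\ge40(m+1)Ge^G$. There is an $n\times n$ matrix $K\succ0$, with eigenvalues arbitrarily close to $\lambda_1,\dots,\lambda_{m+1},0,\dots,0$, such that $\|R_{\mathcal C_m(\tau)}(K)\|\ge E$ for every $\tau>0$.

We can now evaluate the worst-case approximation factor of optimally tuned DAS,
$$\Phi(n,m,k)=\sup_{K\succ0}\ \inf_{\tau>0}\ \frac{\|R_{\mathcal C_m(\tau)}(K)\|}{\lambda_{k+1}(K)}.$$

**Theorem 3 (Main result).** Uniformly over $1\le k\le m<n$, with $b=m-k+1$,
$$\log\Phi(n,m,k)=2\sqrt{\frac mb\log\frac nm}+O\Big(\sqrt{\frac mb}+\log n\Big).$$
The same formula holds in each of the following settings:

1. the infimum is over all filtered greedy rules, and the supremum is over all $K\succeq0$ of rank greater than $m$;
2. the supremum is restricted to Gaussian kernel matrices of $n$ distinct points of $\mathbb R^{n-1}$, provided that $n\log n\le m^2$.

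**Discussion.** The first term dominates whenever $n/m\to\infty$ and $b\log^2n=o(m\log(n/m))$. In this range the constant $2$ is exact, and no filtered greedy rule improves on it. When $n/m$ exceeds a large absolute constant, the factor is $n^{O(1)}$ if and only if
$$b=\Omega\big(m\log(n/m)/\log^2n\big).$$

For $k=m$, determinantal sampling has expected error at most $(m+1)(n-m)\lambda_{m+1}$ (Deshpande et al., 2006). DAS was designed as a deterministic counterpart of determinantal sampling. Theorem 3 shows that it can be worse by a superpolynomial factor, even for the Gaussian kernel and the best $\gamma$.

## 5 Fast spectral decay

Theorems 1 and 2 take the individual eigenvalues into account. They therefore give convergence rates in the regime for which DAS was recommended.

**Theorem 4 (Cube-root law).** Fix $\beta>0$ and $0<\alpha\le1$. Let $m\to\infty$, with $n/m\to\infty$ and $\log n=o(m^{\alpha/2})$. Define $t$ by
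$$\sup_K\ \inf_{\tau>0}\|R_{\mathcal C_m(\tau)}(K)\|=\exp(-\beta m^\alpha+t),$$
where $K$ ranges over the $n\times n$ positive definite matrices with $\lambda_j\le e^{-\beta j^\alpha}$ for all $j$. Then
$$12-o(1)\le\frac{t^3}{\alpha\beta m^\alpha\log(n/m)}\le\frac{27}2+o(1).$$

Thus tuned DAS attains the leading exponent of the truncated eigendecomposition. The two bounds on the correction $t$ differ by the factor $(9/8)^{1/3}\approx1.04$.

## 6 Conclusion

Tuning the projector kernel reduces the worst-case loss of greedy pivoting from exponential to subexponential, for data sets of polynomial size. We identified the resulting exponent and showed that no filtered greedy rule lowers it.

We have not determined the exact constant in Theorem 4. Our Gaussian examples are high-dimensional, so they leave room for better bounds in fixed dimension. We also do not track factors polynomial in $n$, which matter for slowly decaying spectra.

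## A Proofs of the results of Sections 2 and 3

### A.1 Proof of Lemma 1

Let $\mathcal D=[n]\setminus\mathcal C$. For $A\succ0$, the residual $R_{\mathcal C}(A)$ equals $([A^{-1}]_{\mathcal D\mathcal D})^{-1}$ on $\mathcal D\times\mathcal D$ and vanishes elsewhere. For $K\succ0$, the lemma then follows from $P_\tau(K)^{-1}=\mathbb I+\tau K^{-1}$.

For $K\succeq0$, apply this to $K+\varepsilon\mathbb I$ and let $\varepsilon\downarrow0$. By (1), the residual is continuous along decreasing sequences. ∎

To obtain (2), let $\bar\phi_i$ be the projection of $\phi_i$ onto $\{\phi_j:j\in\mathcal C\}^\perp$. By the lemma and the push-through identity, the score is $\bar\phi_i^\top(\sum_j\bar\phi_j\bar\phi_j^\top+\tau\mathbb I)^{-1}\bar\phi_i=\|\phi_i\|_*^2$.

### A.2 Proof of Lemma 2

Let $N=m+1$. The principal submatrix of $A$ on the first $N$ selected indices factors as $T\operatorname{Diag}(\rho)T^\top$, with $T$ unit lower triangular. The greedy choice at step $j$ gives
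$$\sum_{l=j}^{i-1}T_{il}^2\rho_l\le\rho_j-\rho_i\qquad(j<i).\tag{4}$$

**Rescaling the rows.** Put $w_i=\prod_{l<i}(1+s_l)$ and $\tilde T_{il}=T_{il}\sqrt{w_l/w_i}$. Let $h_i\ge1$ be the squared norm of row $i$ of $\tilde T$. The numbers $y_l=w_l/\rho_l$ increase with $l$. With $y_0=0$, summation by parts and (4) give
$$\begin{aligned}
\sum_{l<i}T_{il}^2w_l&=\sum_{j<i}(y_j-y_{j-1})\sum_{l=j}^{i-1}T_{il}^2\rho_l\le\sum_{j<i}(y_j-y_{j-1})(\rho_j-\rho_i)\\
&=\sum_{l<i}y_l(\rho_l-\rho_{l+1})\le\sum_{l<i}w_l\Delta_l .
\end{aligned}$$
Since the $s_l$ are nondecreasing, $\sum_{i>l}w_l/w_i\le\sum_{d\ge1}(1+s_l)^{-d}=1/s_l$. Therefore
$$\prod_ih_i\le\exp\sum_i(h_i-1)\le\exp\sum_l\Delta_l/s_l .$$

**Bounding the minors.** Let $\mathcal I,\mathcal J\subset[N]$ have size $k$. Their complements have size $b$, so $\prod_{\mathcal I}w_i/\prod_{\mathcal J}w_j\le w_N^b$. Hence $(\det T_{\mathcal I\mathcal J})^2\le w_N^b(\det\tilde T_{\mathcal I\mathcal J})^2$. The Cauchy–Binet formula and Hadamard's inequality give
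$$\prod_{j\le k}\lambda_j(TT^\top)\le\sum_{\mathcal I,\mathcal J}(\det T_{\mathcal I\mathcal J})^2\le\binom Nb w_N^b\prod_ih_i\le\Big(\frac{eN}b\Big)^b\exp\sum_l\Big(bs_l+\frac{\Delta_l}{s_l}\Big).$$
Because $\det T=1$, the left side is the reciprocal of $\prod_{j=k+1}^N\lambda_j(TT^\top)$. Finally, interlacing and $\operatorname{Diag}(\rho)\succeq\rho_N\mathbb I$ give $\lambda_j(A)\ge\rho_N\lambda_j(TT^\top)$. Multiply these inequalities over $k<j\le N$ and take the $b$-th root. ∎

### A.3 Proof of Proposition 1

Suppose that the pivots of $P_\tau(K)$ satisfy $\rho_{m+1}>1/(2n)$. Since $\rho_1<1$, we have $\sum_l\Delta_l\le\log2n$. Apply Lemma 2 with $s_l=\sqrt{\log(2n)/(mb)}$, and use $\lambda_j(P_\tau(K))\le\lambda_j/\tau$. This gives $\rho_{m+1}\le1/(2n)$, a contradiction. Hence (3) applies. ∎

### A.4 Proof of Theorem 1

Let $H=\log2n>1$. If $m<4H$, the threshold in Proposition 1 is $n^{O(1)}\bar\lambda$, which suffices. Otherwise, put $r=\lceil m/(4H)\rceil$, so that $2rH\le m$. Define
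$$H_0=\log\frac{4n}m\le H,\qquad \tau_0=\frac{2en(m+1)}b\exp\Big(2\sqrt{\frac{mH_0}b}+6\sqrt{\frac mb}\Big)\bar\lambda .$$
It suffices to find $\tau\le n^{O(1)}\tau_0$ for which the error is at most $\tau$.

**First case: $\lambda_{m+2-r}\le\tau_0$.** Apply Proposition 1 with $r$ in place of $b$. Since $mH/r\le4H^2$, the value $\tau=2en^2e^{4H}\tau_0$ is admissible.

**Second case: $\lambda_{m+2-r}>\tau_0$.** Take $\tau=\tau_0$, and suppose that $\rho_{m+1}>1/(2n)$. Then $\sum_l\Delta_l\le H$.

The matrix $P_\tau(K)$ has at least $m+2-r$ eigenvalues above $1/2$. After $l$ steps, its residual still has at least $m+2-r-l$ such eigenvalues. Taking traces gives $\rho_{l+1}\ge(m+1-l)/(4n)$ for $l\le m-2r$. Consequently,
$$\sum_{l\le\min\{m+1-t,\ m-2r\}}\Delta_l\le H_0+\log\frac mt\qquad(t\in[m]).\tag{5}$$

Put $s=\sqrt{H_0/(mb)}$ and $\psi(t)=\min\{1/s,\sqrt{bt}\}$, and choose
$$s_l=\begin{cases}1/\psi(m+1-l),&l\le m-2r,\\ \sqrt{H/(2rb)},&l>m-2r.\end{cases}$$
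This sequence is nondecreasing, because $H\ge\max\{1,H_0\}$ and $2r\le m$.

The last $2r$ indices contribute at most $2\sqrt{2rH/b}\le2\sqrt{m/b}$ to the exponent in Lemma 2. For the other indices,
$$\sum_{l\le m-2r}s_l\le ms+\sum_{t=1}^m\frac1{\sqrt{bt}}\le\sqrt{\frac{mH_0}b}+2\sqrt{\frac mb}.$$
The increments of $\psi$ are at most those of $\sqrt{bt}$. Summation by parts and (5) therefore give
$$\begin{aligned}
\frac1b\sum_{l\le m-2r}\frac{\Delta_l}{s_l}&\le\frac1b\sum_{t=1}^m\big(\psi(t)-\psi(t-1)\big)\Big(H_0+\log\frac mt\Big)\\
&\le\frac{H_0}{bs}+\frac1{\sqrt b}\int_0^m\frac{\log(m/t)}{2\sqrt t}\,\mathrm dt=\sqrt{\frac{mH_0}b}+2\sqrt{\frac mb}.
\end{aligned}$$
The whole exponent is at most $2\sqrt{mH_0/b}+6\sqrt{m/b}$. Lemma 2 now gives $\rho_{m+1}\le1/(2n)$, a contradiction. Hence (3) applies. ∎

## B Proofs of the results of Section 4

### B.1 Proof of Lemma 3

**Construction.** Set
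$$x=\sqrt{G/\ell},\quad c=\tanh x,\quad\eta=G^{-1/2},\quad q=1-\eta c,\quad a=q+c\ge1,\quad\kappa=\frac2{\eta c}.$$
Let $D_0=\kappa$, and let $D_i=4Ge^{ix^2}$ for $i\in[\ell]$. Define linear forms in the variables $u_0,\dots,u_\ell$ by
$$S_0=u_0,\qquad S_i=qS_{i-1}+cu_i,\qquad p_i=u_i-S_{i-1}\qquad(i\in[\ell]).$$
With $q=1$, this would be Kahan's chain. The damping $q<1$ lets us complete it to an orthogonal system with few additional rows.

Consider the quadratic form
$$Q_i(u,S)=D_iu^2+\kappa S^2-\kappa(qS+cu)^2-(u-S)^2 .$$
By convexity, $(qS+cu)^2\le qS^2+(c/\eta)u^2$. Also, $(u-S)^2\le2u^2+2S^2$. Thus $Q_i\ge(D_i-2G-2)u^2\ge0$. Its trace is at most $D_i+2$, since $\kappa(1-q^2)\le4$.

By diagonalizing $Q_i$, write $Q_i(u_i,S_{i-1})$ as a sum of at most $2D_i+6$ squares of forms
$$yu_i+zS_{i-1},\qquad y^2+z^2\le\tfrac12 .\tag{6}$$
Also write $\kappa S_\ell^2$ as a sum of $\lceil2\kappa\rceil$ squares of forms $zS_\ell$ with $z^2\le\frac12$.

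Let $M$ be the coefficient matrix of $p_1,\dots,p_\ell$, followed by all these additional forms. The sum of their squares telescopes:
$$\sum_{i=1}^\ell\big(p_i^2+Q_i(u_i,S_{i-1})\big)+\kappa S_\ell^2=\sum_{i=0}^\ell D_iu_i^2 .\tag{7}$$
Hence $V=M\operatorname{Diag}(D)^{-1/2}$ has orthonormal columns. From $\coth x\le1+1/x$ we get $\kappa\le2\sqrt G+2\sqrt\ell$. The number of rows is therefore at most $\ell(8Ge^G+7)+2\kappa+1\le16\ell Ge^G$.

**Order of the pivots.** Substitute for the variables $u_i$ mutually orthogonal vectors with squared norms $\sigma_i=\mu_i/D_i$. Then $A$ is the Gram matrix of the forms. With $\omega=e^{-x^2}$, we have $\sigma_{i+1}\le\omega\sigma_i$ for $i\ge1$. Moreover, $c^2<1-\omega$, because $\cosh x<e^{x^2/2}$.

Fix $j<\ell$, and let a bar denote projection onto $\{p_1,\dots,p_j\}^\perp$. For $1\le i\le j$,
$$\bar u_i=\bar S_{i-1},\qquad\bar S_i=a\bar S_{i-1}.$$
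Thus $\|\bar S_i\|^2\le v:=\|\bar S_j\|^2$ for $i\le j$. The vectors $u_i$ with $i>j$ are unchanged by the projection and are orthogonal to $\bar S_j$.

If $\sigma_{j+1}=0$, then $u_0$ and all $u_i$ with $i>j$ vanish, so the residual is zero. Otherwise, we compare $\|\bar p_{j+1}\|^2=\sigma_{j+1}+v$ with the other diagonal entries.

- For $i=j+1+d$ with $d\ge1$,
$$\|\bar p_i\|^2\le\sigma_i+c^2\sum_{j<l<i}\sigma_l+v\le\sigma_{j+1}\Big(\omega^d+c^2\frac{1-\omega^d}{1-\omega}\Big)+v<\sigma_{j+1}+v .$$
- Similarly, $\|\bar S_\ell\|^2\le c^2\sigma_{j+1}/(1-\omega)+v<\sigma_{j+1}+v$. This covers the forms $zS_\ell$.
- A form (6) with $i>j$ has squared residual norm $y^2\sigma_i+z^2\|\bar S_{i-1}\|^2\le\frac12\|\bar p_i\|^2$.
- A form (6) with $i\le j$ has squared residual norm $(y+z)^2\|\bar S_{i-1}\|^2\le v$.

This proves the first assertion.

**Size of the error.** We may assume $\mu_0>0$. The scalar solutions of $p_1=\dots=p_\ell=0$ are the multiples of $\xi=(1,1,a,\dots,a^{\ell-1})$, and $S_\ell(\xi)=a^\ell$. In the span of the $u_i$, the orthogonal complement of $p_1,\dots,p_\ell$ is therefore spanned by $\sum_i\xi_iu_i/\sigma_i$. It follows that
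$$R_{[\ell]}(A)=\frac{(M\xi)(M\xi)^\top}{\sum_iD_i\xi_i^2/\mu_i}.$$
By (7), $\|M\xi\|^2=\sum_iD_i\xi_i^2\ge\kappa a^{2\ell}$. Separating the term $i=0$ in the denominator gives
$$\frac1{\|R_{[\ell]}(A)\|}\le\frac{a^{-2\ell}}{\mu_0}+\frac1{\mu_\ell}.$$
Finally, $a=1+(1-\eta)c\ge(1+c)^{1-\eta}$ and $1+c=e^x/\cosh x\ge e^{x-x^2/2}$. Hence $2\ell\log a\ge(1-\eta)(2\sqrt{\ell G}-G)\ge\Gamma(\ell)$. ∎

### B.2 Proof of Theorem 2

Since $\Gamma$ is nondecreasing, we may assume $\sum_i\ell_i=k$. Partition $\lambda_1,\dots,\lambda_k$ into groups of sizes $\ell_1,\dots,\ell_b$. Build block $i$ by Lemma 3, with group $i$ in decreasing order as $\mu_1,\dots,\mu_{\ell_i}$, and with $\mu_0=\lambda_{k+i}$. If $\ell_i=0$, use the $1\times1$ block $\lambda_{k+i}$.

The blocks have at most $16kGe^G+b\le n$ rows in total. Let $K$ be their direct sum, padded with zeros.

For every filter $f$, the blocks of $f(K)$ have the same form, with $f(\mu_j)$ in place of $\mu_j$. Each pivot is a positive and largest diagonal entry of the residual of its block. By Lemma 3, the first $\ell_i$ landmarks in block $i$ are therefore its first $\ell_i$ indices, in order.

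As $m<\sum_i(\ell_i+1)$, some block $i$ receives at most $\ell_i$ landmarks. By the second assertion of Lemma 3, its residual has norm at least $E$. ∎

### B.3 A perturbation lemma

**Lemma 4.** Let $A\succeq0$ and $\varepsilon>0$. Let $\mathcal T$ and $\mathcal I$ be disjoint sets of indices, where $\mathcal T$ is a union of pairs of identical rows of $A$. Suppose that $A_\delta\to A$ as $\delta\to0$, and that $A_\delta\succeq\varepsilon e_je_j^\top$ for every $j\in\mathcal I$.

Then, for small $\delta$, every run of at most $|\mathcal I|$ steps of DAS on $A_\delta$, with any $\tau>0$, either avoids $\mathcal T$ or is a run of DAS on $A$ with some parameter in $[\varepsilon/2,\infty]$.

*Proof.* Suppose first that $\tau\le\varepsilon/2$. By monotonicity of $P_\tau$ and of the residual, an unselected $j\in\mathcal I$ has score at least $1-\tau/(\tau+\varepsilon)$.

Let $i\in\mathcal T$ be paired with $i'$. The unit vector $u=(e_i-e_{i'})/\sqrt2$ lies in $\ker A$. By the Cauchy–Schwarz inequality,
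$$[(A_\delta+\tau\mathbb I)^{-1}]_{ii}\ge\frac{u_i^2}{u^\top(A_\delta+\tau\mathbb I)u}\ge\frac1{2(\tau+\|A_\delta-A\|)}>\frac1{\tau+\varepsilon}$$
once $\|A_\delta-A\|<\varepsilon/4$. The score of $i$ is at most $1-\tau[(A_\delta+\tau\mathbb I)^{-1}]_{ii}$, which is less than that of $j$. So the run avoids $\mathcal T$.

Now suppose that the claim fails along $\delta_\nu\to0$ with $\tau_\nu\ge\varepsilon/2$. Pass to a subsequence on which the ordered list of landmarks is constant and $\tau_\nu\to\tau\in[\varepsilon/2,\infty]$. The matrices $\tau_\nu P_{\tau_\nu}(A_{\delta_\nu})$ converge to $F=A(\mathbb I+A/\tau)^{-1}$, whose rank is at least $|\mathcal I|$.

If an initial part of the list is a greedy run on $F$, its pivots are positive, so its principal submatrix is invertible. The residuals then converge, and the next index of the list is a maximizer for $F$. By induction, the whole list is a greedy run on $F$, a contradiction. ∎

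### B.4 Proof of Proposition 2

Take the matrix $K_0$ of Theorem 2 of order $n_0=\lceil16(m+1)Ge^G\rceil+1$. It has a zero row. Define
$$B=\frac12\begin{pmatrix}K_0&K_0\\K_0&K_0\end{pmatrix}\oplus\varepsilon\mathbb I_{n-2n_0}.\tag{8}$$
Let $\mathcal T$ and $\mathcal I$ index the two summands. Then $|\mathcal I|\ge m$.

The doubling in (8) commutes with filters and with residuals, and it preserves nonzero eigenvalues. So the landmarks that a filtered greedy rule selects in $\mathcal T$ form a filtered greedy run on $K_0$. After $m$ steps, the error on $B$ is therefore at least $E$. A set that avoids $\mathcal T$ has error at least $\lambda_1\ge E$.

Apply Lemma 4 to $K=B+\delta\mathbb I$, and use $R_{\mathcal C}(K)\succeq R_{\mathcal C}(B)$. Taking $\varepsilon$ and then $\delta$ small proves the proposition. ∎

### B.5 Proof of Theorem 3

All the upper bounds follow from Theorem 1. For the lower bounds, define $G>0$ by $80(m+1)Ge^G=n$.

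If $G<1$, or $b>m/2$, or $m$ is bounded, the main term is absorbed by the error term. It then suffices to take $K=\mathbb I$, or the Gaussian kernel matrix of widely separated points. We exclude these cases.

Take $\ell_i=\ell=\lfloor k/b\rfloor$ and $\lambda_{k+1}=\dots=\lambda_{m+1}=1$, and let $\lambda_1=\dots=\lambda_k$ be large. Then $E=\frac12e^{\Gamma(\ell)}$. We have $\sqrt\ell\ge\sqrt{m/b}-\sqrt2$, $\sqrt G\ge\sqrt{\log(n/m)}-O(1)$ and $G\le\log n$. Therefore
$$\Gamma(\ell)\ge2\sqrt{\tfrac mb\log\tfrac nm}-O\big(\sqrt{\tfrac mb}+\log n\big).\tag{9}$$
Proposition 2 and Theorem 2 now give the formula for $\Phi$ and its first variant.

For the Gaussian variant, we place a small copy of the example at the center of a simplex and add one outlying point. We show that DAS selects the outlying point first. It then either selects the vertices and runs on the example, or never selects a point of $\mathcal T$.

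**The point set.** Let $r=\lceil10\sqrt n\rceil$, and subtract $r+1$ from $n,m,k$ to get $n',m',k'$. This leaves $b$ unchanged. Since $n\log n\le m^2$, we have $r=O(m/\sqrt{\log n})$. For large $m$, it follows that $k'\ge1$, that $n'\ge n/2$, and that (9) remains true with $\ell=\lfloor k'/b\rfloor$.

Let $B$ be the matrix (8) for $(n',m',k')$, with the same $G$, eigenvalues chosen as above, and $\varepsilon=1$. Then $\lambda_{k'+1}(B)=1$ and $|\mathcal I|\ge m$. Write $B$ as the Gram matrix of vectors $g_i$.

Take orthonormal vectors $o_0,\dots,o_r$ orthogonal to the $g_i$, and put
$$z_j=ho_0+o_j\quad(j\in[r]),\qquad\bar z=\frac1r\sum_jz_j .$$
Let $\phi_1,\dots,\phi_{n-1}$ list the vertices $z_j$ and the points $\bar z+\sqrt\zeta\,g_i$. Let $A$ be their Gram matrix. Its residual after selecting all the vertices is $0\oplus\zeta B$.

Add to each $\phi_i$ a new orthogonal component of length $\sqrt\delta$, and write the result as $ho_0+y_i$. For small $\zeta$ and $\delta$, we have $\|y_i\|\le2$. The data points are
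$$x_0=0,\qquad x_i=\delta(ho_0+y_i)\quad(i\in[n-1]).$$
They are distinct and span a space of dimension $n-1$. Let $K_{ij}=\exp(-\|x_i-x_j\|^2/2)$. We choose $h$ large, then $\zeta$ small, and then $\delta$ small.

**The origin is selected first.** Fix $i\ge1$. Let $\mathcal J=[n-1]\setminus\{i\}$ and $N=|\mathcal J|$. For $\|y\|\le2$, define
$$k_y=\big(e^{-\delta^2\|y-y_j\|^2/2}\big)_{j\in\mathcal J},\qquad W=K_{\mathcal J\mathcal J}+\tau\mathbb I,\qquad Q(y)=k_y^\top W^{-1}k_y .$$
We claim that, uniformly in $\tau>0$ and with a constant depending only on $n$,
$$Q(y)=\frac N{N+\tau}\big(1+O(\delta^2)\big).\tag{10}$$
Let $u=\mathbf 1/(N+\tau)$ and $v=k_y-Wu$. All entries of $k_y$ and $K_{\mathcal J\mathcal J}$ are $1+O(\delta^2)$, so $v=O(\delta^2)$. We have
$$Q(y)=(2u^\top k_y-u^\top Wu)+v^\top W^{-1}v .$$
The first term has the form (10). The second is nonnegative and $O(\delta^4/\tau)$. This proves (10) for $\tau\ge\delta^2$, and its lower bound for all $\tau$. For $\tau<\delta^2$, the upper bound follows from $Q(y)\le1$, which holds because the Gaussian kernel is positive definite.

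The Schur complement of $K+\tau\mathbb I$ onto $\{0,i\}$ has diagonal entries
$$1+\tau-e^{-\delta^2h^2}Q(0)\qquad\text{and}\qquad1+\tau-Q(y_i).$$
By (10), the first is larger for every $\tau$, provided that $h$ is large in terms of $n$ and $\delta$ is small. Inverting this $2\times2$ matrix gives $[(K+\tau\mathbb I)^{-1}]_{00}<[(K+\tau\mathbb I)^{-1}]_{ii}$. So DAS selects $x_0$ first.

**On $A$, the vertices are selected first.** Let $\tau\ge\zeta/4$, and suppose that the landmarks so far form a proper subset of the vertices. We use the seminorm (2) for $A$.

For an unselected vertex $z_j$, take $w$ in the span of the vertices with $\langle w,z_j\rangle=1$ and $\langle w,z_l\rangle=0$ for $l\ne j$. Then $\|w\|\le1$, because the Gram matrix of the vertices dominates $\mathbb I$. Also, $\langle w,\phi_i\rangle=1/r$ at every point that is not a vertex. Since $n/r^2\le0.01$,
$$\|z_j\|_*^2\ge\frac1{1.01+\tau},\qquad\|z_j-\bar z\|_*^2\ge\frac{(1-1/r)^2}{1.01+\tau}.\tag{11}$$

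Suppose that $\tau\le0.1$. Then $z_j$ has score above $0.9$. The points of $\mathcal T$ occur twice, so their scores are at most $1/2$. Since $K_0$ has a zero row, $\bar z$ itself occurs twice. For $i\in\mathcal I$, any $w$ with $\langle w,\phi_i\rangle=1$ and $\langle w,\bar z\rangle=t$ has $\|w\|^2\ge(1-t)^2/\zeta$. Hence
$$\sum_l\langle w,\phi_l\rangle^2+\tau\|w\|^2\ge1+2t^2+\tfrac14(1-t)^2\ge\tfrac{11}9 .$$
The score of $i$ is thus at most $9/11$, and a vertex is selected.

Suppose that $\tau\ge0.1$, and put $\mu=\max_j\|z_j\|_*$. Then
$$\|\bar z\|_*^2+\frac1r\sum_j\|z_j-\bar z\|_*^2=\frac1r\sum_j\|z_j\|_*^2\le\mu^2\le\frac{h^2+1}\tau .$$
With (11), this gives $\mu-\|\bar z\|_*\ge c_0/\sqrt\tau$, where $c_0>0$ depends only on $h$ and $r$. On the other hand, $\|\sqrt\zeta\,g_i\|_*\le\sqrt{\zeta/\tau}\,\|g_i\|\le c_0/(2\sqrt\tau)$ for small $\zeta$. So a vertex is selected again. Multiplying by $\sqrt\tau$ and passing to the limit covers $\tau=\infty$.

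By Lemma 1, a run of $m-1$ steps on $A$ with $\tau\in[\zeta/4,\infty]$ therefore consists of the vertices, followed by $m'$ steps on $\zeta B$. Its error is at least $\zeta E$. Any set that avoids $\mathcal T$ also has error at least $\zeta E$, since the residual after all indices outside $\mathcal T$ has norm $\zeta\|K_0\|$.

**Passing to the Gaussian kernel.** Let $d_i=K_{0i}$, which tends to $1$ as $\delta\to0$. On $[n-1]$, the residual $R_{\{0\}}(K)$ is $\delta^2A_\delta$, where
$$[A_\delta]_{ij}=d_id_j\,\frac{\exp(\delta^2[A+\delta\mathbb I]_{ij})-1}{\delta^2}.$$
Thus $A_\delta\to A$. By the Schur product theorem, $A_\delta\succeq\operatorname{Diag}(d)A\operatorname{Diag}(d)$. In particular, $A_\delta\succeq\frac\zeta2e_je_j^\top$ for $j\in\mathcal I$ and small $\delta$.

After $x_0$, DAS continues as DAS on $A_\delta$ with parameter $\tau/\delta^2$. Lemma 4, with $\varepsilon=\zeta/2$, and the previous step give
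$$\inf_{\tau>0}\|R_{\mathcal C_m(\tau)}(K)\|\ge(1-o(1))\,\delta^2\zeta E\qquad(\delta\to0).$$
Finally, $K$ differs from $0\oplus\delta^2A_\delta$ by a matrix of rank one, and $A$ differs from $0\oplus\zeta B$ by a matrix of rank $r$. Hence
$$\lambda_{k+1}(K)\le\delta^2\lambda_k(A_\delta)\le\delta^2\big(\zeta\lambda_{k'+1}(B)+o(1)\big)=(1+o(1))\,\delta^2\zeta .$$
The ratio is at least $(1-o(1))E$, and (9) completes the proof. ∎

## C Proof of Theorem 4

Put
$$L=\beta m^\alpha,\qquad\sigma=\frac{\alpha L}m,\qquad G_0=\log\frac nm,\qquad U=(\alpha LG_0)^{1/3}.$$
The hypotheses imply that $\log n=o(U)$, that $U/\sigma\to\infty$, and that $U/\sigma=o(m)$. For a fixed $y>0$, take $b=\lceil yU/\sigma\rceil$ and $k=m+1-b$. Uniformly over $0\le i\le b$,
$$-\beta(k+i)^\alpha=-L+yU-\sigma i+o(U).\tag{12}$$

**Upper bound.** By (12), $\log\bar\lambda\le-L+yU/2+o(U)$. Moreover, $\sqrt{mG_0/b}\sim U/\sqrt y$. Since $G_0\to\infty$, we also have $\sqrt{m/b}=o(U)$. Theorem 1 gives
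$$t\le\Big(\frac y2+\frac2{\sqrt y}+o(1)\Big)U .$$
At $y=2^{2/3}$, the constant is $(27/2)^{1/3}$.

**Lower bound.** Fix $y<12^{1/3}$, and define $G$ by $40(m+1)Ge^G=n$, so that $G\sim G_0$. Choose
$$\lambda_j=\tfrac12e^{-\beta j^\alpha}\quad(j\le m+1),\qquad\ell_i=\Big\lfloor\frac{(\sigma i)^2}{4G_0}\Big\rfloor\quad(i\in[b]).$$
For large $m$,
$$\sum_i\ell_i\le\frac{\sigma^2(b+1)^3}{12G_0}=\Big(\frac{y^3}{12}+o(1)\Big)m\le k .$$
Also, $\Gamma(\ell_i)\ge\sigma i-o(U)$ uniformly in $i$. By (12), $\log E\ge-L+yU-o(U)$.

Proposition 2 gives a positive definite matrix on which the error is at least $E$ for every $\tau$. If its eigenvalues are close enough to the prescribed ones, it satisfies the decay condition. Hence $t\ge(y-o(1))U$. Letting $y\uparrow12^{1/3}$ completes the proof. ∎
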